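# Wasserstein and Kalman–Wasserstein KL Divergences Vanish Between Translates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein KL (WKL) and Kalman–Wasserstein KL (KWKL) divergences of Stein, Datar and Ay are infima of a time-weighted action over dual geodesics. We ask whether these infima separate points. On $\mathbb R^d$, each does so if and only if $d=1$. For $d\ge2$, the WKL divergence between any smooth positive density and any of its translates is zero. The KWKL divergence between Gaussians of equal covariance is zero in every even dimension, and in every dimension $d\ge2$ if the covariance is isotropic. The proofs construct smooth, time-independent potentials whose time-one map is exactly a translation, while most particles follow prescribed speed profiles. For KWKL, we also control the covariance, which feeds back into the dynamics, exactly and at all times. As a consequence, the associated control penalties vanish unless the class of geodesics is restricted.

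## 1 Introduction

For a geometry $G$ on the space of probability densities, Stein et al. (2026, Def. 3.1) define
$$
D^G(\mu\mid\nu)=\inf\Big\{\int_0^1 t\,\|\dot\gamma_t\|_{\gamma_t}^2\,dt:\ \gamma\text{ is a $G$-dual geodesic from }\mu\text{ to }\nu\Big\}. \tag{1}
$$
The Fisher–Rao geometry gives the reverse KL divergence. The Otto geometry ($G=\mathrm O$) gives WKL, and the Kalman–Wasserstein geometry ($G=\mathrm{KW}$) with parameter $\lambda>0$ gives KWKL. Between $\mathcal N(m,\Sigma)$ and $\mathcal N(m+a,\Sigma)$, translation at constant speed is a dual geodesic for both, with respective actions
$$
\tfrac12|a|^2\qquad\text{and}\qquad\tfrac12a^\top(\Sigma+\lambda I)^{-1}a. \tag{2}
$$
Assuming a uniqueness conjecture, Stein et al. identify (1) with (2) and use these values as control penalties.

We ask a more basic question: *is the infimum (1) positive when $\mu\ne\nu$?*

Over all curves it would be zero. A particle with speed proportional to $1/(t+\tau)$ covers unit distance at weighted cost at most $1/\log(1+1/\tau)$. Dual geodesics, however, are driven by a potential that does not depend on time. Since $\mu$ has full support, each particle would have to move slowly through the places where other particles start quickly.

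On the line this obstruction is real. In the plane it can be avoided by giving each starting position its own thin lanes, which widen only near that position.

### 1.1 Prior Work and Contributions

Definition (1) descends from the canonical divergences of Ay & Amari (2015) and Felice & Ay (2021). Ay (2024) introduced the Otto case. Datar & Ay (2026) proved uniqueness of the connecting geodesic and separation of points *within the Gaussian manifold*, where potentials are quadratic. The Kalman–Wasserstein metric is due to Garbuno-Inigo et al. (2020). Stein et al. (2026, Thm. 3.3) prove separation when the geodesic is unique or the infimum is attained.

De Nitti & Fernández-Real (2024) transport measures by autonomous vector fields and note that such fields are not unique on the line. Non-uniqueness does not decide our question, since (1) is positive on the line.

The closest analogue we know is the vanishing $L^2$ geodesic distance on plane curves of Michor & Mumford (2006). Their use of steep zigzags motivated Lemma A.3. We also borrow the logarithmic cutoff from potential theory, and fine corrugations in the spirit of Nash (1954).

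Our contributions are the following.

1. We show that WKL vanishes between all translates for $d\ge2$, even if the velocity field must have bounded derivatives of every order.
2. We show that KWKL vanishes between Gaussian translates in the cases listed in the abstract.
3. Both results follow from a flexibility theorem for smooth planar gradient flows whose time-one map is a translation.
4. We show that the dimension threshold is sharp, and that a lower bound on the Hessian of the potential restores a transport inequality for WKL.

## 2 Dual Geodesics on the Density Manifold

Let $P_+^\infty(\mathbb R^d)$ be the set of smooth positive probability densities, and let $C(\rho)$ be the covariance of $\rho$.

**Definition 2.1 (Dual geodesics and their action).** Let $\gamma\colon[0,1]\to P_+^\infty(\mathbb R^d)$ be $C^1$ in $(t,x)$. For $G=\mathrm O$, put $M_t=I$. For $G=\mathrm{KW}$, put $M_t=C(\gamma_t)+\lambda I$ and require it to be finite and continuous in $t$. Then $\gamma$ is a *$G$-dual geodesic* if, for some $f\in C^\infty(\mathbb R^d)$,
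$$
\partial_t\gamma_t=-\operatorname{div}(\gamma_tM_t\nabla f). \tag{3}
$$
Its *action*, the integral in (1), is
$$
\mathcal A^G(\gamma)=\int_0^1t\int\nabla f^\top M_t\nabla f\,d\gamma_t\,dt .
$$

These are the formulas that Stein et al. use on $\mathbb R^d$. If $\nabla f$ has a complete flow $\phi_t$, then $\gamma_t=(\phi_t)_\#\mu$ is an $\mathrm O$-dual geodesic.

## 3 Vanishing of the State-Space-Aware KL Divergences

**Theorem 3.1 (WKL vanishes between translates).** *Let $d\ge2$, $\mu\in P_+^\infty(\mathbb R^d)$ and $a\in\mathbb R^d$. Then*
$$
D^{\mathrm O}\big(\mu\mid\mu(\cdot-a)\big)=0 .
$$
*The infimum is approached by potentials $f$ such that $\phi_1(x)=x+a$ for all $x$, and $\nabla f$ is bounded together with all its derivatives.*

*Proof.* See Section 4. ∎

**Theorem 3.2 (KWKL vanishes between Gaussian translates).** *Let $\lambda>0$, $\Sigma\succ0$, $\mu=\mathcal N(m,\Sigma)$ and $\nu=\mathcal N(m+a,\Sigma)$. If $d$ is even, then*
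$$
D^{\mathrm{KW}}(\mu\mid\nu)=0 .
$$
*If $d$ is odd, then*
$$
D^{\mathrm{KW}}(\mu\mid\nu)\le\frac12\min_e\frac{(e^\top a)^2}{e^\top\Sigma e+\lambda},
$$
*where $e$ ranges over the unit eigenvectors of $\Sigma$. This bound is at most $1/d$ times the value in (2), and it is zero if $\Sigma$ has a repeated eigenvalue.*

*Proof.* See Appendix A.6. ∎

**Proposition 3.3 (Separation on the line).** *Let $\mu\ne\nu$ belong to $P_+^\infty(\mathbb R)$. Then $D^{\mathrm O}(\mu\mid\nu)>0$. If both have finite variance, then also $D^{\mathrm{KW}}(\mu\mid\nu)>0$.*

*Proof.* See Appendix A.7. ∎

**Remark 3.4 (Failure of additivity).** For $\mu=\mathcal N(0,1)$, $\nu=\mathcal N(1,1)$ and either geometry,
$$
D^G(\mu\otimes\mu\mid\nu\otimes\mu)=0<D^G(\mu\mid\nu).
$$
Thus one independent coordinate, with the same law on both sides, erases the divergence.

**Proposition 3.5 (Semiconvex potentials).** *Suppose $\nabla f$ has a complete flow and $\nabla^2f\succeq-\Lambda I$ with $\Lambda\ge0$. Then $\gamma_t=(\phi_t)_\#\mu$ satisfies*
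$$
W_2^2(\gamma_0,\gamma_1)\le2\log(3+2\Lambda)\,\mathcal A^{\mathrm O}(\gamma).
$$

*Proof.* See Appendix A.7. ∎

## 4 Gradient Flows with Prescribed Clocks

We work in the plane, with points $p=(x,z)$, and fix $E>1$.

**Definition 4.1 (Admissible potentials and clocks).** A function $f\in C^\infty(\mathbb R^2)$ is *admissible* if its gradient flow is complete and, for all $p$,
$$
f(p+e_1)=f(p)+E,\qquad\phi_1(p)=p+e_1 .
$$
Its *displacement* is $u^f(t,p)=\phi_t(p)-p$.

A *clock* is a nondecreasing $h\in H^1(0,1)$ with $h(0)=0$, $h(1)=1$ and $\int_0^1\dot h^2<E$.

Let $J$ be a bounded open interval. A *step field* on $J$ has the form $u(t,p)=h_p(t)e_1$. Here $p\mapsto h_p$ is clock-valued, $1$-periodic in $x$, and constant on each of finitely many axis-parallel rectangles partitioning $[0,1)\times J$.

All trajectories of an admissible potential have the same energy:
$$
\int_0^1|\dot u^f(t,p)|^2dt=f(\phi_1(p))-f(p)=E. \tag{4}
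$$

One-dimensional examples come from *paces*, by which we mean smooth positive $1$-periodic functions $\sigma$ with $\int_0^1\sigma=1$. Solutions of $\dot x=1/\sigma(x)$ advance by $1$ in unit time, with *energy* $\int_0^1dx/\sigma$. Appendix A.1 provides a pace $\sigma_*$ of energy $E$ with the following property.

> **(B)** Every interval $(0,\theta)$ contains two disjoint open intervals. On one, $\sigma_*$ is constant. On the other, it is nonconstant and symmetric about the midpoint.

The *base potential* $f_*(x,z)=\int_0^xdx'/\sigma_*(x')$ is admissible. We compare displacements in the norm
$$
\|u\|_J=\Big(\int_0^1\Big(\int_{[0,1]\times J}|\dot u(t,p)|\,dp\Big)^2dt\Big)^{1/2}.
$$
Call $u$ *realizable on $J$* if $\|u^{f_j}-u\|_J\to0$ for some admissible $f_j$, each equal to $f_*$ for $z$ outside a compact subset of $J$.

**Theorem 4.2 (Flexibility).** *Every step field on $J$ is realizable on $J$.*

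*Proof.* See Appendices A.2–A.4. ∎

Let $\mu$ be an absolutely continuous probability measure on the plane, and let $f_j$ realize a step field. Writing $t=1-(1-t)$ and using (4) and Fatou's lemma gives
$$
\limsup_j\int_{\mathbb R\times J}\int_0^1t\,|\dot u^{f_j}|^2\,dt\,d\mu\le\int_{\mathbb R\times J}\operatorname{cost}(h_p)\,d\mu,\qquad \operatorname{cost}(h):=E-\int_0^1(1-t)\dot h^2dt. \tag{5}
$$

Given $\varepsilon>0$, choose $\tau>0$ with $\log(1+1/\tau)>1/\varepsilon$, and set
$$
h(t)=\frac{\log(1+t/\tau)}{\log(1+1/\tau)},\qquad E=\int_0^1\dot h^2dt+\varepsilon. \tag{6}
$$
Then $h$ is a clock, $\min\dot h>0$, and $\operatorname{cost}(h)=\varepsilon+\int_0^1t\dot h^2dt<2\varepsilon$.

*Proof of Theorem 3.1.* The case $a=0$ is trivial. By a rotation and the scaling $f\mapsto|a|^2f(\cdot/|a|)$, we may assume $a=e_1$. We use potentials that depend only on the first two coordinates, so only the planar marginal of $\mu$ matters.

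Take $h$ and $E$ from (6). Choose $J$ so large that the mass outside $\mathbb R\times J$ is below $\varepsilon/E$, and realize the step field $he_1$ on $J$. By (4) and (5), the action is eventually below $3\varepsilon$. Each $\nabla f_j$ is periodic in $x$ and independent of $z$ outside $J$, so it is bounded with all its derivatives. ∎

For KWKL this is not enough, because an anisotropic change in the covariance deflects the trajectories. The next result removes that change exactly.

**Theorem 4.3 (Exact control of the covariance).** *Let $\mu$ be a nondegenerate centered Gaussian on $\mathbb R^2$, let $\varepsilon>0$, and take $E$ from (6). There is an admissible $f$ such that $\rho_t=(\phi_t)_\#\mu$ satisfies $\mathcal A^{\mathrm O}(\rho)\le2\varepsilon$ and*
$$
C(\rho_t)-C(\mu)\in\mathbb RI\qquad\text{for every }t\in[0,1].
$$

*Proof.* See Appendix A.5. ∎

## 5 Consequences for Divergence-Regularized Control

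Stein et al. (2026, Sec. 5) consider $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^n$, with $w_t\sim\mathcal N(0,\Sigma_w)$ and $\Sigma_w\succ0$. They penalize the divergence between the controlled and uncontrolled transition laws. These laws are translates of each other, so Theorems 3.1 and 3.2 give the following.

**Corollary 5.1 (The penalties vanish).** *With definition (1) and $n\ge2$, the WKL penalty is zero for every control. So is the KWKL penalty if $n$ is even or $\Sigma_w$ is isotropic.*

This covers all three examples of that paper, where $n\in\{2,4\}$.

**Remark 5.2 (What remains valid).** The values (2) are the correct actions of the geodesics with quadratic potentials. The control results of Stein et al. are therefore unaffected if (1) is restricted to such potentials, as Datar & Ay (2026) do for WKL. Some restriction must be part of the definition.

## 6 Conclusions and Future Work

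In dimension two and higher, requiring a curve to be a dual geodesic does not keep its weighted action away from zero. This holds for the Otto geometry and for its mean-field Kalman variant. Proposition 3.5 suggests a repair beyond Gaussian families, namely minimizing over potentials with a fixed semiconvexity constant. The resulting divergences remain to be computed.

## Appendix

**Notation.** Subscripts $x,y,z,\xi$ denote partial derivatives, except on clocks, where they are indices.

Let $g(x)$ be smooth with $g'>0$, and let $I,J$ be open intervals with $I$ bounded. A *modification of $g$ in $I\times J$* is a function $f$ with the following two properties:

- $f-g\in C_c^\infty(I\times J)$.
- Every trajectory of $\nabla f$ in $I\times\mathbb R$ crosses from left to right in finite time, and leaves at the height $z$ at which it entered.

The *delay* $r(z)$ of a modification is its crossing time minus that of $g$. It belongs to $C_c^\infty(J)$. Delays of modifications over disjoint intervals $I$ add. A modification of $f_*$ in $(0,1)\times J$ with zero delay extends periodically to an admissible potential.

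**Structure of the appendix.** A.1 constructs $\sigma_*$. A.2 shows how to cancel small delays exactly. A.3 and A.4 construct the lanes and prove Theorem 4.2. A.5 and A.6 treat KWKL, and A.7 proves the lower bounds.

## A Proofs

### A.1 The base pace

Take nonzero functions $b\in C_c^\infty((1,2))$ and $\zeta\in C_c^\infty((\frac12,1))$ of mean zero, with $b$ symmetric about $\frac32$. On $[0,1]$, put
$$
\sigma_*(x)=1+\alpha\sum_{j\ge2}e^{-j^2}b(2^jx)-\beta\zeta(x).
$$
For small $\alpha>0$ and $\beta=0$, this is a pace with property (B) and energy below $E$. The energy tends to infinity as $\beta\uparrow1/\max\zeta$. Hence some $\beta$ gives energy $E$.

### A.2 Exact correction of delays

We use the following symmetry twice. Suppose $I$ is centered at $0$, $f-g\in C_c^\infty(I\times J)$, $f_x>0$, and $f$ is odd in $x$ up to an additive constant. Then $(x,z)\mapsto(-x,z)$ sends trajectories to time-reversed trajectories. So $f$ is a modification, and each trajectory spends equal times in the two halves.

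**Lemma A.1 (Delays that are small in $C^2$).** *Suppose $g'$ is nonconstant on $I$ and symmetric about its midpoint. There is $\varepsilon_0>0$ such that every $r\in C_c^\infty(\mathbb R)$ with $\|r\|_{C^2}\le\varepsilon_0$ is the delay of a modification that equals $g$ for $z\notin\operatorname{supp}r$.*

*Proof.* Center $I$ at $0$ and put $V=(g')^2$. Choose $[x_1,x_2]$ in the open left half of $I$ on which $V'\ne0$. Take a smooth $\chi>0$ on $[x_1,x_2)$ that equals $V$ near $x_1$ and $e^{-1/(x_2-x)}$ near $x_2$. Set
$$
k_2=\chi'/V',\qquad k_1=\chi-Vk_2 .
$$
Then $k_1'+Vk_2'=0$. Near $x_1$ we have $(k_1,k_2)=(0,1)$, and both functions vanish to infinite order at $x_2$.

For an unknown $W(x,z)$, put
$$
f=g+k_1W,\qquad\Theta=\int_{x_1}^x\frac{dx'}{g'(x')}+k_2W .
$$
Expanding gives
$$
\nabla f\cdot\nabla\Theta=1+\frac\chi{g'}W_x+\nabla(k_1W)\cdot\nabla(k_2W).
$$
Thus $\Theta$ increases at unit rate along trajectories of $\nabla f$ if
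$$
W_x+\frac{g'}\chi\nabla(k_1W)\cdot\nabla(k_2W)=0. \tag{7}
$$

The second term of (7) is a quadratic form in $(W,W_x,W_z)$. Its coefficients are smooth on the *closed* interval $[x_1,x_2]$, because each $\chi^{(i)}\chi^{(j)}/\chi$ is. By the implicit function theorem, for small arguments (7) is equivalent to $W_x=H(x,W,W_z)$, where $H$ is smooth and vanishes to second order at $(W,W_z)=0$.

We solve this equation by characteristics, with $W(x_1,\cdot)=-r/2$. The characteristic system is invariant under translations in $z$ and is stationary when $W=W_z=0$. For small data, the characteristic from $z$ therefore exists on all of $[x_1,x_2]$. Its position is $z+Z(x,r(z),r'(z))$, where $Z$ is smooth and $Z(x,0,0)=0$. This is a diffeomorphism in $z$ when $\|r\|_{C^2}$ is small. We obtain a smooth solution $W$ that is small in $C^1$ and vanishes for $z\notin\operatorname{supp}r$. In particular, $f_x>0$.

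Evaluating $\Theta$ shows that the time from $(x_1,z)$ to the line $x=x_2$ is $\int_{x_1}^{x_2}dx/g'+r(z)/2$. Extend $k_1W$ by zero to the left half of $I$, and then oddly in $x$. The resulting modification has delay $r$. ∎

**Lemma A.2 (Delays that are small in $C^0$).** *Let $\theta>0$ and let $K\subset J$ be compact. There is $\varepsilon_1>0$ such that every smooth $r$ supported in $K$ with $\sup|r|\le\varepsilon_1$ is the delay of a modification of $f_*$ in $(0,\theta)\times J$.*

*Proof.* By (B), choose disjoint intervals $I_1,I_2\subset(0,\theta)$ such that Lemma A.1 applies to $f_*$ on $I_1$, and $f_*'=c$ is constant on $I_2$. Take $\rho\in C_c^\infty(J;[0,1])$ equal to $1$ near $K$. Take a nonzero $\Gamma\in C_c^\infty((0,1))$, odd about $\frac12$, with $|\Gamma'|<1$.

Divide a subinterval of $I_2$ of length $w\le1$ into $N$ cells of length $\ell=w/N$. On the cell starting at $x_0$, put $\xi=(x-x_0)/\ell$ and
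$$
f=f_*+c\,\ell\,\rho(z)\Gamma(\xi).
$$
By symmetry this is a modification. Its trajectories satisfy
$$
\frac{dz}{d\xi}=\frac{\ell^2\rho'(z)\Gamma(\xi)}{1+\rho(z)\Gamma'(\xi)},\qquad\frac{dt}{d\xi}=\frac{\ell}{c\,(1+\rho(z)\Gamma'(\xi))}.
$$
Hence the total delay of the $N$ cells is $wR(z,\ell)$, where $R$ is smooth on $\mathbb R\times[0,1]$ and vanishes for $z\notin\operatorname{supp}\rho$. Fix $w$ so small that Lemma A.1 on $I_1$ cancels this delay for every $\ell\in[0,1]$.

Near $K$, each cell now carries a rescaled copy of $g(\xi)=\xi+\Gamma(\xi)$. The rescaling $g\mapsto c\ell\,g(\cdot/\ell)$ multiplies times by $\ell/c$. To add the delay $r/N$ in each cell, we therefore need a modification of $g$ with delay
$$
\tilde r(z)=\frac cw\,r(\ell z).
$$
As $N\to\infty$, $\|\tilde r\|_{C^2}\to(c/w)\sup|r|$. Let $\varepsilon_0$ be the constant of Lemma A.1 for $g$, and take $\varepsilon_1=w\varepsilon_0/(2c)$. For large $N$, that lemma supplies the required modification. ∎

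### A.3 Construction of the lanes

**Lemma A.3.** *Let $\sigma(\cdot,y)$, $y\in[0,1]$, be a smooth family of paces of energy $E$. Suppose $\sigma(x,y)=\sigma_*(x)$ near the boundary of $[0,1]^2$. Let $y+h^\sigma_y(t)$ be the solution of $\dot x=1/\sigma(x,y)$ starting at $y$. Then the field*
$$
u(t,x,z)=h^\sigma_x(t)e_1,\qquad x\in[0,1),
$$
*is realizable on $J$.*

*Proof.* Put $F(x,y)=\int_0^xdx'/\sigma(x',y)$ and $b=F_y/F_x$. Since all the energies equal $E$, we have $F=f_*$ near the boundary of the square.

Let $\theta$ be so small that $F-f_*$ is compactly supported in $(\theta,1-\theta)^2$. Fix a compact interval $K\subset J$ with $|J\setminus K|\le\theta$, and let $\varepsilon_1$ be given by Lemma A.2. After $\theta$, we choose a small $\kappa$, then a large $N$ and a small $\delta$. Constants in $O(\theta)$ depend only on $\sigma$ and $J$.

*Step 1: lane widths.* Choose a smooth $\beta>0$, with $\beta-1$ compactly supported in $(\theta,1-\theta)\times(0,1)$, such that $\int_0^1\beta(x,y)\,dy=1$ for all $x$ and
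$$
\int_{|y-x|\le\theta}\beta(x,y)\,dy\ge1-\theta\qquad\text{for }x\in[2\theta,1-2\theta]. \tag{8}
$$
Take $\varphi\in C_c^\infty((1-\theta,1))$ with integral $1$, and set
$$
\bar b(y)=\int_0^1\frac b{\beta^2}\,dx,\qquad q=\frac b{\beta^2}-\varphi(x)\bar b(y).
$$
Now alter $\beta$ in a compact subset of $(1-\theta,1)\times(0,1)$ so that $\beta=\kappa$ on $\operatorname{supp}\varphi\times[\theta,1-\theta]$. Keep it smooth and positive, with $\int_0^1\beta\,dy=1$. This does not change $q$, and
$$
\int_0^1q(x,y)\,dx=0,\qquad\beta^2q=b-\kappa^2\varphi\bar b. \tag{9}
$$

*Step 2: orthogonal coordinates.* Put $U(x,y)=\int_0^y\beta(x,y')\,dy'$. The graphs $z=\delta U(x,y)$ foliate $[0,1]\times[0,\delta]$ and are horizontal near its boundary. Define $X(\xi,y)$ by
$$
X_y=-\frac{\delta^2U_xU_y}{1+\delta^2U_x^2}(X,y),\qquad X(\xi,0)=\xi .
$$
Then $\Psi(\xi,y)=(X,\delta U(X,y))$ is a diffeomorphism from $[0,1]^2$ onto $[0,1]\times[0,\delta]$, and $\Psi_\xi\cdot\Psi_y=0$. The Euclidean metric becomes $A^2d\xi^2+\delta^2B^2dy^2$, with
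$$
A=X_\xi\sqrt{1+\delta^2U_x^2},\qquad B=\frac{U_y}{\sqrt{1+\delta^2U_x^2}} .
$$
As $\delta\to0$, we have $X\to\xi$, $A\to1$ and $B\to\beta$ in $C^\infty$.

*Step 3: the potential.* Take a smooth $s_N\colon[0,1]\to[0,1]$ with $0\le s_N'\le2$ that equals $j/N$ near each point $j/N$. Put $Y=\lfloor Ny\rfloor/N$ and
$$
q_N(\xi,y)=s_N'(y)\,q(\xi,Y).
$$
This function is smooth. Solve the transport equation
$$
P_y=(B/A)^2q_N\,P_\xi,\qquad P(\xi,0)=f_*(\xi), \tag{10}
$$
and set $f=P\circ\Psi^{-1}$. Each $P(\cdot,y)$ is $f_*$ composed with an increasing diffeomorphism, so $P_\xi>0$. In these coordinates, the gradient flow of $f$ is
$$
\dot\xi=\frac{P_\xi}{A^2}>0,\qquad\frac{dy}{d\xi}=\delta^{-2}s_N'(y)\,q(\xi,Y).
$$

Each strip $j/N\le y<(j+1)/N$ is invariant, so $Y$ is constant along trajectories. We call it their *label*. The second equation is solved by flowing along $s_N'(y)\partial_y$ for the time $\delta^{-2}\int_0^\xi q(\xi',Y)\,d\xi'$. By (9), this time is zero at $\xi=1$. Every trajectory therefore leaves at exactly the height at which it entered.

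Near $z=0$ we have $f=f_*$, and near $z=\delta$ the function $f$ is independent of $z$. Reflect $f$ evenly across $z=\delta$. Choose $\delta$ with $|K|/(2\delta)\in\mathbb N$, and stack copies to fill $[0,1]\times K$. This gives a modification of $f_*$ in $(\theta,1)\times J$.

*Step 4: crossing times.* The function $F(\xi,s_N(y))$ solves (10) with the coefficient replaced by $s_N'(y)b(\xi,s_N(y))$. This coefficient is bounded in $C^2_\xi$, uniformly in $y,\kappa,N,\delta$. By (9), the difference of the two coefficients becomes arbitrarily small in $C^1_\xi$, uniformly in $y$, when $\kappa$ and then $1/N$ and $\delta$ are small.

Gronwall's inequality for the characteristics and their first derivatives then makes $P_\xi-F_x$ uniformly small. Hence, along all trajectories,
$$
\frac{dt}{d\xi}-\sigma(\xi,Y)\qquad\text{and}\qquad x-\xi
$$
are uniformly as small as we wish. Choose the parameters so that both, as well as $1/N$, are at most $\min(\varepsilon_1,\theta)$ in absolute value.

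Since $\int_0^1\sigma(\xi,Y)\,d\xi=1$, the delay is at most $\min(\varepsilon_1,\theta)$ in absolute value. Cancel it by Lemma A.2 and extend periodically. The resulting potential, still called $f$, is admissible.

*Step 5: approximation.* Crossing the window $0<x<\theta$ takes time $O(\theta)$ and preserves heights, hence labels. A trajectory with label $Y$ therefore satisfies
$$
t=\int_{x(0)}^{x(t)}\sigma(x',Y)\,dx'+O(\theta),\qquad0\le t\le1 .
$$
At fixed $x$ we have $|dz|=\delta\beta\,|dy|$. By (8), all starting points $(x,z)\in[0,1]\times J$ outside a set of area $O(\theta)$ have $|Y-x|\le2\theta$. For these points, the first component of $u^f$ satisfies $u_1^f=h_x^\sigma+O(\theta)$, with equality at $t=0,1$.

Both $u^f$ and $u$ have energy $E$. Integration by parts gives, for the same points,
$$
\int_0^1|\dot u^f-\dot u|^2dt=2\int_0^1\dot h^\sigma_x(\dot h^\sigma_x-\dot u_1^f)\,dt=-2\int_0^1\ddot h^\sigma_x(h^\sigma_x-u_1^f)\,dt=O(\theta).
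$$
At the remaining points, the left side is at most $4E$. Minkowski's inequality yields $\|u^f-u\|_J=O(\sqrt\theta)$. ∎

### A.4 Proof of Theorem 4.2

Limits of realizable fields are realizable, and constructions on disjoint intervals $J$ can be combined. We may therefore assume that the clock $h_p=h_x$ depends only on $x$. By periodic mollification of $\dot h_x$ and averaging with a small multiple of the constant $1$, we may also assume that each $\dot h_x$ is smooth, positive and periodic. Extend the clocks by $h_x(t+1)=h_x(t)+1$.

For $y\in[0,1)$, the pace
$$
\sigma^y(x)=(h_y^{-1})'(x-y)
$$
has energy $\int_0^1\dot h_y^2<E$, and its trajectory from $y$ is $y+h_y(t)$. We adjust this family so that Lemma A.3 applies.

*Matching the base pace.* Let $\psi$ be a periodic cutoff that is $0$ within distance $\theta$ of $\mathbb Z$ and $1$ beyond distance $2\theta$. Put
$$
\tilde\sigma^y=(1-\psi)\sigma_*+\alpha(y)\psi\sigma^y,
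$$
where $\alpha(y)=1+O(\theta)$ normalizes the integral to $1$. For small $\theta$, the energies stay uniformly below $E$.

Let $s(y)\in[0,1]$ be smooth and vanish near $0$, $1$ and the jumps of $y\mapsto h_y$. Choose it equal to $1$ outside a set of measure $\theta$. Then
$$
\hat\sigma(\cdot,y)=(1-s^2)\sigma_*+s^2\tilde\sigma^y
$$
is a smooth family of paces. Its energy deficit is
$$
E-\int_0^1\frac{dx}{\hat\sigma}=s^2\int_0^1\frac{\tilde\sigma^y-\sigma_*}{\sigma_*\hat\sigma}\,dx .
$$
By convexity of the energy, the last integral is at least $E-\int_0^1dx/\tilde\sigma^y>0$. So the deficit has a smooth nonnegative square root.

*Restoring the energy.* Take a nonzero smooth $\zeta$ of mean zero, compactly supported in a subinterval of $(0,\theta)$ on which $\sigma_*$ equals a constant $c$. Subtracting $\beta\zeta$ from $\hat\sigma$ raises its energy by
$$
\Phi(\beta)=\int\Big(\frac1{c-\beta\zeta}-\frac1c\Big)dx=\frac{\beta^2}{c^2}\int\frac{\zeta^2}{c-\beta\zeta}\,dx .
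$$
This function is strictly convex and tends to infinity as $\beta\uparrow c/\max\zeta$. Hence $\sqrt\Phi$ is a diffeomorphism from $[0,c/\max\zeta)$ onto $[0,\infty)$. There is thus a smooth $\beta(y)$ for which $\sigma=\hat\sigma-\beta(y)\zeta$, extended periodically, has energy $E$. This family satisfies the hypotheses of Lemma A.3.

*The error.* Suppose $s(y)=1$. Then $\sigma(\cdot,y)-\sigma^y$ is $O(\theta)$ in $L^1(0,1)$, and it is uniformly $O(\theta)$ beyond distance $2\theta$ from $\mathbb Z$. Consequently $h_y^\sigma=h_y+O(\theta)$. Moreover, $\dot h^\sigma_y(t)=\dot h_y(t)+O(\theta)$ unless $y+h_y(t)$ lies within $O(\theta)$ of $\mathbb Z$.

There are only finitely many different clocks. So for each fixed $t$, the exceptional $y$, including those with $s(y)\ne1$, have measure $O(\theta)$. Cauchy–Schwarz on this set gives
$$
\int_0^1\Big(\int_0^1|\dot h^\sigma_y-\dot h_y|\,dy\Big)^2dt\le O(\theta^2)+O(\theta)\int_0^1\!\!\int_0^1|\dot h_y^\sigma-\dot h_y|^2\,dt\,dy=O(\theta),
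$$
since the double integral is at most $4E$. Letting $\theta\to0$ completes the proof. ∎

### A.5 Proof of Theorem 4.3

Let $h$ be the clock (6). We construct $f$ successively on the sets $S_n=\{n-1<|z|<n\}$. Each step cancels the covariance error left by the previous one.

Consider fields $u$ that are $1$-periodic in $x$ and satisfy $u(0,p)=0$, $u(1,p)=e_1$ and $\int_0^1|\dot u|^2dt\le E$. Let $\bar u(t)$ and $C(t)$ be the mean and covariance of $p+u(t,p)$ under $\mu$. Define the *defect*
$$
\mathcal D(u)(t)=\Big(\tfrac12(C_{11}-C_{22}),\ C_{12}\Big)\Big|_0^t .
$$
It lies in $H_0^1((0,1);\mathbb R^2)$. For functions of $t$ that vanish at $0$, write $\|g\|=\|\dot g\|_{L^2}$. Then $\|g_1g_2\|\le2\|g_1\|\|g_2\|$.

*Step 1: continuity.* Under changes of $u$ on $\mathbb R\times J$, both $\bar u$ and $\mathcal D(u)$ are continuous from $\|\cdot\|_J$ to $H^1$.

To see this, let $Q$ be a polynomial of degree at most two. The time derivative of $\int[Q(p+u)-Q(p+v)]\,d\mu$ is
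$$
\int\nabla Q(p+u)\cdot(\dot u-\dot v)\,d\mu+\int\big(\nabla Q(p+u)-\nabla Q(p+v)\big)\cdot\dot v\,d\mu .
$$
We have $|u|\le\sqrt E$, and the periodization in $x$ of $(1+|p|)\mu(p)$ is bounded on $[0,1]\times J$. Also $\int_{[0,1]\times J}\sup_t|u-v|\,dp\le\|u-v\|_J$. So both terms are $O(\|u-v\|_J)$ in $L^2(0,1)$.

*Step 2: four cells in each $S_n$.* Under $\mu$, write $x=\kappa z+x'$, where $x'$ is a centered Gaussian independent of $z$. Let $\varphi$ be the density of $x'$, and put $\vartheta=\sum_{k\in\mathbb Z}\varphi(\cdot+k)$. The $\mu$-weighted barycenter of the points $(x+k,z)$, $k\in\mathbb Z$, has height $z$ and $x'$-coordinate
$$
-\operatorname{Var}(x')\,(\log\vartheta)'(x-\kappa z).
$$
The function $\vartheta$ is even. It is nonconstant because its Fourier coefficients do not vanish. So the displayed periodic function takes the values $\pm2c_0$ for some $c_0>0$.

We can therefore choose four small disjoint rectangles in $S_n\cap([0,1)\times\mathbb R)$ as follows. Their periodic extensions $\Omega_i$ have masses $m_i>0$ and barycenters $b_i$. In the coordinates $(x',z)$, the $b_i$ lie in four different quadrants, with $|x'|\ge c_0$ and $|z|\ge\frac12$. Their convex hull then contains a disc about $0$ whose radius $\varrho>0$ *does not depend on $n$*. For $k=1,2$, fix convex combinations
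$$
\pm\varrho e_k=\sum_i\alpha_{ik}^\pm b_i .
$$

For $g=(g_1,g_2)\in H_0^1$, define $g_k^\pm\in H_0^1$ by $\dot g_k^\pm=(\dot g_k)_\pm-\int_0^1(\dot g_k)_\pm$, using positive and negative parts. Then $g_k=g_k^+-g_k^-$. Set
$$
\zeta_i(g)=\varrho^{-1}\sum_{k=1}^2\big(\alpha_{ik}^+g_k^++\alpha_{ik}^-g_k^-\big).
$$
For a constant $L_0$ independent of $n$, the maps $\zeta_i$ are $L_0$-Lipschitz, vanish at $0$, and satisfy
$$
\sum_i\zeta_i(g)\,b_i=g,\qquad\frac{d}{dt}\zeta_i(g)\ge-L_0\|g\|. \tag{11}
$$

*Step 3: cancelling a small defect.* Suppose $u=he_1$ on $S_n$. Replace $h$ by $h+\zeta_i(g)/m_i$ on each $\Omega_i$. Expanding the covariance and using (11), we find that the new defect is $\mathcal D(u)+g+\mathcal R(g)$, where
$$
\mathcal R(g)=(he_1-\bar u)\sum_i\zeta_i+\frac12\Big(\sum_i\frac{\zeta_i^2}{m_i}-\Big(\sum_i\zeta_i\Big)^2\Big)e_1 .
$$
Fix $\omega>0$, independent of $n$, such that the first term is $\frac14$-Lipschitz in $g$ whenever $\|\bar u-he_1\|\le\omega$. Then choose $r_n\in(0,2^{-n})$ so small that the following hold on the ball $\|g\|\le2r_n$:

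- The second term of $\mathcal R$ is $\frac14$-Lipschitz.
- Each $h+\zeta_i/m_i$ is a clock of cost below $2\varepsilon$. Monotonicity follows from (11) and $\min\dot h>0$.
- The change of the mean satisfies $\|\sum_i\zeta_i\|\le2^{-n-1}\omega$.

The numbers $r_n$ do not depend on $u$. If $\|\mathcal D(u)\|\le r_n$ and $\|\bar u-he_1\|\le\omega$, then $g\mapsto-\mathcal D(u)-\mathcal R(g)$ is a contraction of the ball. Its fixed point makes the new defect zero.

*Step 4: induction.* Start with $u^0=he_1$, whose defect is zero. Suppose that $u^{n-1}=he_1$ for $|z|>n-1$, and that
$$
\|\mathcal D(u^{n-1})\|\le r_n,\qquad\|\bar u^{n-1}-he_1\|\le(1-2^{1-n})\omega .
$$
Cancel the defect as in Step 3. On each of the two strips of $S_n$, the result is a step field.

By Theorem 4.2, replace it there by the displacement of an admissible $f_n$, and call the new field $u^n$. By Step 1 and (5), a close enough approximation ensures
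$$
\|\mathcal D(u^n)\|\le r_{n+1},\qquad\|\bar u^n-he_1\|\le(1-2^{-n})\omega,\qquad\int_{S_n}\int_0^1t|\dot u^n|^2\,dt\,d\mu\le2\varepsilon\mu(S_n).
$$

Each $f_n$ equals $f_*$ near $\partial S_n$, and the strips are invariant. The $f_n$ therefore glue to a smooth admissible $f$, whose action is at most $2\varepsilon$. By dominated convergence, $\mathcal D(u^f)(t)=\lim_n\mathcal D(u^n)(t)=0$ for every $t$. ∎

### A.6 Proof of Theorem 3.2

First let $d=2$ and $a\ne0$. Choose an invertible $L$ such that $La=e_1$ and $L(\Sigma+\lambda I)L^\top$ is a multiple of $I$. Center the measures at $m$ and apply $L$. In the new coordinates, (3) and the action keep their form, with
$$
M_t=C(\gamma_t)+\lambda LL^\top,
$$
and $M_0$ is scalar.

Take $f$ and $\rho_s$ from Theorem 4.3. Then $C(\rho_s)+\lambda LL^\top=k(s)I$, where $k$ is continuous and $k\ge\lambda\|L\|^2$. Put
$$
\tau=\int_0^1\frac{ds}{k(s)},\qquad t(s)=\frac1\tau\int_0^s\frac{ds'}{k(s')},\qquad\gamma_{t(s)}=\rho_s .
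$$
Since $ds/dt=\tau k(s)$, the curve $\gamma$ is a KW-dual geodesic from $\mu$ to $\nu$ with potential $\tau f$. Its action is
$$
\mathcal A^{\mathrm{KW}}(\gamma)=\int_0^1\tau\,t(s)\int|\nabla f|^2d\rho_s\,ds\le\frac{\mathcal A^{\mathrm O}(\rho)}{\lambda\|L\|^2}\le\frac{2\varepsilon}{\lambda\|L\|^2}.
$$
The matrix $L$ does not depend on $\varepsilon$, so the planar case follows.

For general $d$, split an orthonormal eigenbasis of $\Sigma$ into pairs. If $d$ is odd, leave over a chosen eigenvector $e$. Both Gaussians are products along this splitting. A product of KW-dual geodesics has block-diagonal covariance. It is therefore a KW-dual geodesic for the sum of the potentials, and the actions add.

Use the planar result in each plane, or the constant curve if the shift there is zero. In the direction $e$, use translation at constant speed, whose action is $\frac12(e^\top a)^2/(e^\top\Sigma e+\lambda)$.

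These last quantities sum over the eigenbasis to the value in (2), which gives the factor $1/d$. Finally, an eigenspace of dimension at least two contains a unit vector orthogonal to $a$. ∎

### A.7 Proofs of Propositions 3.3 and 3.5

*Proof of Proposition 3.3.* We use Ambrosio et al. (2008, Prop. 8.1.8). It concerns a narrowly continuous solution of the continuity equation with locally Lipschitz velocity $v$ and $\iint|v|\,d\gamma_t\,dt<\infty$. It states that the flow exists for almost every initial point and transports the solution.

For an $\mathrm O$-dual geodesic of finite action, this applies on every interval $[\delta,1]$ with $\delta>0$. On the line, the domain of a flow map is an interval, so full measure forces it to be $\mathbb R$. Thus the flow is forward complete, and letting $\delta\to0$ gives $\gamma_t=(\phi_t)_\#\mu$. In particular, $\phi_1$ is the unique increasing bijection $T$ with $T_\#\mu=\nu$. By Cauchy–Schwarz on $[\frac12,1]$,
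$$
\int|T-\phi_{1/2}|^2d\mu\le(\log2)\,\mathcal A^{\mathrm O}(\gamma).
$$

Suppose $D^{\mathrm O}(\mu\mid\nu)=0$. Then there are increasing maps $R_j$ with $R_j\circ R_j=T$ and $R_j\to T$ in $L^2(\mu)$. By monotonicity and the continuity of $T$, the convergence is locally uniform. Hence $T\circ T=T$, so $T=\mathrm{id}$ and $\mu=\nu$.

For a KW-dual geodesic of finite action, $M_t$ is a scalar. The time change $s=\int_0^tM/\int_0^1M$ turns it into an $\mathrm O$-dual geodesic with $\mathcal A^{\mathrm O}\le(\sup_tM_t)\,\mathcal A^{\mathrm{KW}}$. Each trajectory stays between $x$ and $T(x)$, so $M_t\le\lambda+\int x^2\,d(\mu+\nu)$. Positivity of $D^{\mathrm{KW}}$ follows from that of $D^{\mathrm O}$. ∎

*Proof of Proposition 3.5.* The speed $v(t)=|\nabla f(\phi_t(x))|$ satisfies $(v^2)'\ge-2\Lambda v^2$. Integrating this against $t(1-t)$ gives
$$
\int_0^1v^2\,dt\le(2+2\Lambda)\int_0^1tv^2\,dt .
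$$
With $\tau=1/(2+2\Lambda)$, Cauchy–Schwarz yields
$$
|\phi_1(x)-x|^2\le\int_0^1\frac{dt}{t+\tau}\int_0^1(t+\tau)v^2\,dt\le2\log(3+2\Lambda)\int_0^1tv^2\,dt .
$$
Integrate with respect to $\mu$. ∎

## B Further Directions and Limitations

For KWKL in odd dimension $d\ge3$, we prove only an upper bound when the shift is orthogonal to no eigenvector of $\Sigma$. We do not determine either divergence between Gaussians with different covariances.

The potentials used for Theorem 3.2 are smooth, their flows are complete, and all trajectories have uniformly bounded energy. Unlike in Theorem 3.1, we have no bounds on their derivatives at infinity. The geodesics are $C^1$ in time, and their kinetic energy is integrable in time, but we do not claim that it is finite at every instant. We do not know whether KWKL still vanishes if $\nabla f$ is required to have bounded derivatives.
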